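\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bt}{\bm\theta}
\newcommand{\hth}{\widehat{\bm\theta}_0(\lambda)}
\newcommand{\tth}{\widetilde{\bm\theta}_\epsilon(\lambda)}
\newcommand{\E}{\mathbb E}
\newcommand{\eqd}{\overset{d}{=}}

\title{Two-Stage Adversarial Training in High-Dimensional Regression:\\ An Elementary Proof of the Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{xing2023} determined the limiting error and norm of two-stage adversarial training in high-dimensional Gaussian regression, using resolvent limits from random matrix theory. We give a short proof of that theorem which assumes no such limits. Rotating the signal onto one coordinate reduces the ridge objective to a quadratic in one variable. Its limit involves one unknown constant, which a scalar contraction identifies. The only probabilistic inputs are the rotational invariance of the Gaussian law and the mean and variance of a chi-square variable.
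\end{abstract}

\section{Introduction}

Adversarial training can be improved by adding real or generated inputs that have been labeled by a clean model \citep{carmon2019,gowal2021,xing2022}. This gives a method with two stages: fit the clean model, and then train adversarially on its pseudo-labels.

\citet{xing2023} studies this method in linear regression, with the dimension proportional to the labeled sample size. The main result, Theorem~1 of that paper, gives the limiting error and norm of the estimate from each stage. These two numbers determine its adversarial risk.

The difficulty lies in the first stage, a ridge regression. The original proof expands the estimate into signal, noise and cross terms. It then uses the limits of a resolvent and of its square, both in trace and along the signal, referring to \citet{hastie2022}. A complete proof along these lines has to include the Marchenko--Pastur theorem and the passage from traces to quadratic forms.

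We prove the whole theorem from scratch by following the \emph{minimal value} of the ridge objective. The simplifications are the following:
\begin{itemize}
\item Only one random matrix quantity is needed, the minimal ridge loss for a response independent of the design. It obeys an exact scalar recursion. One contraction estimate shows both that it concentrates and what its limit is (Lemma~\ref{lem:noise}).
\item Signal and noise are handled together, by a quadratic in one variable (Lemma~\ref{lem:value}). Its minimizer gives the overlap with the signal, and the derivative of its minimum in the penalty gives the squared norm. No trace, squared resolvent or cross term has to be estimated.
\end{itemize}
We also prove the known shrinkage formula for the second stage (Lemma~\ref{lem:shrink}), so the argument depends on none of the papers cited.

\subsection{Related Works}

\paragraph{Adversarial Training.}
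The formula for the adversarial risk and the description of its minimizer as a shrinkage are due to \citet{javanmard2020} and \citet{xing2021}. For the noiseless risk, the latter also find the attack strength beyond which the minimizer is zero. Lemma~\ref{lem:shrink} is their result in the form needed here.

\paragraph{High-Dimensional Ridge Regression.}
\citet{dicker2016}, \citet{dobriban2018} and \citet{hastie2022} derive the limiting ridge risk from the Marchenko--Pastur theorem and its extensions. Another route is the convex Gaussian min-max theorem \citep{thrampoulidis2015}, which also works with optimal values but rests on Gordon's comparison inequality. These methods cover more general models than ours. The elementary analysis of \citet{mourtada2022} gives risk bounds rather than exact limits.

Two standard ideas are borrowed below. Splitting off one column is the leave-one-predictor-out device of \citet{elkaroui2013}, applied after the usual rotation of the signal. Differentiating a limit of concave functions is classical \citep[Section~25]{rockafellar1970}.

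\paragraph{Short Proofs of the Marchenko--Pastur Theorem.}
The proof of \citet{yaskov2016} combines martingale concentration of the resolvent trace, rank-one perturbation bounds and a law of large numbers for quadratic forms. We need none of the three. The work closest to Lemma~\ref{lem:noise} is the bidiagonal model of a Gaussian matrix \citep{silverstein1985,dumitriu2002}. From it, \citet{duy2018} obtains the Marchenko--Pastur law through convergence of moments and the continued fraction of an infinite Jacobi matrix, and \citet{paquette2020} obtain exact error laws for iterative linear solvers. Our recursion is one step of that bidiagonalization, written as a continued fraction. We use it directly as a contraction, so neither the matrix model nor a spectral measure has to be constructed. The contribution of this paper is the short proof that results from combining this recursion with the two ideas above.

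\section{Model Setup}

The model is that of \citet{xing2023}, with $n$ in place of $n_1$.

\paragraph{Data generation model.}
The labeled data are $\bm y=\bm X\bt_0+\bm\varepsilon$. The matrix $\bm X\in\mathbb R^{n\times d}$ has i.i.d.\ $N(0,1)$ entries, and $\bm\varepsilon\sim N(\bm 0,\sigma^2\bm I_n)$ is independent of it. The signal $\bt_0$ is any deterministic vector with $\|\bt_0\|=r=O(1)$. We fix $\sigma>0$ (for $\sigma=0$ see Remark~\ref{rem:noiseless}) and let $n\to\infty$ with $d/n\to\gamma\in(0,\infty)$. For random quantities, an arrow means that the difference of the two sides tends to zero in probability.

\paragraph{Two-stage adversarial training.}
Fix a penalty $\lambda>0$ and an attack strength $\epsilon\ge0$. The clean estimate $\hth$ attains the minimum
\begin{equation}\label{eq:ridge}
V_n(\lambda)=\min_{\bt}\Big\{\frac1n\|\bm y-\bm X\bt\|^2+\lambda\|\bt\|^2\Big\}.
\end{equation}
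The second stage has infinitely many fresh inputs ($n_2=\infty$), labeled by $\hth$ with added $N(0,\sigma^2)$ noise. That is, $\tth$ minimizes $R_\epsilon(\,\cdot\,,\hth)$, where
\[
R_\epsilon(\bt,\bm v)=\E\sup_{\|\bm z-\bm x\|\le\epsilon}(\bm z^\top\bt-\bm x^\top\bm v-\varepsilon)^2
\]
for independent $\bm x\sim N(\bm 0,\bm I_d)$ and $\varepsilon\sim N(0,\sigma^2)$.

\paragraph{Expected adversarial risk.}
The supremum equals $(|\bm x^\top(\bt-\bm v)-\varepsilon|+\epsilon\|\bt\|)^2$. With $c_0=\E|N(0,1)|=\sqrt{2/\pi}$, this gives
\begin{equation}\label{eq:risk}
R_\epsilon(\bt,\bm v)=D^2+2c_0\epsilon\|\bt\|D+\epsilon^2\|\bt\|^2,
\qquad D=\sqrt{\|\bt-\bm v\|^2+\sigma^2}.
\end{equation}

\section{Analyzing the Two Stages}

Section~\ref{sec:result} states the theorem. Sections~\ref{sec:clean} and~\ref{sec:adv} state the lemmas for the two stages, and Appendix~\ref{sec:proofs} contains all the proofs.

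\subsection{Convergence Result}\label{sec:result}

Let
\[
m=m_\gamma(-\lambda)=\frac{-(1-\gamma+\lambda)+\sqrt{(1-\gamma+\lambda)^2+4\gamma\lambda}}{2\gamma\lambda},
\qquad m'=m_\gamma'(-\lambda)=-\frac{\mathrm dm}{\mathrm d\lambda}.
\]
For $\rho>0$, consider the following equation in $\alpha$:
\begin{equation}\label{eq:alpha}
\alpha+\epsilon c_0\frac{\alpha\rho}{\sqrt{\rho^2\alpha^2+\sigma^2(1+\alpha)^2}}
=\epsilon c_0\frac{\sqrt{\rho^2\alpha^2+\sigma^2(1+\alpha)^2}}{\rho}+\epsilon^2 .
\end{equation}

\begin{theorem}[Theorem 1 of \citealp{xing2023}]\label{thm:main}
The clean estimate satisfies
\begin{align}
\|\hth-\bt_0\|^2&\to\lambda^2r^2m'+\sigma^2\gamma(m-\lambda m'),\label{eq:error}\\
\|\hth\|^2&\to\rho_*^2:=r^2(1-2\lambda m+\lambda^2m')+\sigma^2\gamma(m-\lambda m').\label{eq:norm}
\end{align}
Let $\alpha_\epsilon(\lambda)$ be the solution of \eqref{eq:alpha} at $\rho=\|\hth\|$, or $\infty$ if there is none. Then, almost surely,
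\begin{equation}\label{eq:second}
\|\tth-\bt_0\|^2=\frac{\|\hth\|^2}{(1+\alpha_\epsilon(\lambda))^2}+r^2-\frac{2\hth^\top\bt_0}{1+\alpha_\epsilon(\lambda)},
\qquad
\|\tth\|^2=\frac{\|\hth\|^2}{(1+\alpha_\epsilon(\lambda))^2},
\end{equation}
where $2\hth^\top\bt_0=r^2+\|\hth\|^2-\|\hth-\bt_0\|^2$. Both quantities have deterministic limits: with $t_*=t(\rho_*)$ the shrinkage factor of Lemma~\ref{lem:shrink},
\begin{equation}\label{eq:limits}
\|\tth-\bt_0\|^2\to t_*^2\rho_*^2+r^2-2t_*r^2(1-\lambda m),\qquad \|\tth\|^2\to t_*^2\rho_*^2 .
\end{equation}
\end{theorem}

The convention $\alpha_\epsilon(\lambda)=\infty$ is absent from the original statement. It is needed for strong attacks, where \eqref{eq:alpha} has no solution and $\tth=\bm 0$.

\subsection{The Minimal Ridge Loss Is Enough}\label{sec:clean}

For a $p\times q$ matrix $\bm G$ and $\bm z\in\mathbb R^p$, define
\begin{equation}\label{eq:Q}
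Q_{\bm G}(\bm z)=\min_{\bm w}\big\{\|\bm z-\bm G\bm w\|^2+\lambda\|\bm w\|^2\big\}
=\bm z^\top(\bm I_p+\bm G\bm G^\top/\lambda)^{-1}\bm z .
\end{equation}
Put $b=1-\gamma+\gamma\lambda m$. Since $m$ is the positive root of $\gamma\lambda m^2+(1-\gamma+\lambda)m=1$, we have $bm=1-\lambda m$, and hence $b=1-\gamma bm$. Equivalently,
\begin{equation}\label{eq:b}
m=\frac1{\lambda+b},\qquad b=\frac1{1+\gamma m}\in(0,1).
\end{equation}
The constant $b$ is the fraction of the loss that remains when the response is unrelated to the design:

\begin{lemma}\label{lem:noise}
Let $\bm G$ be $p\times q$ with i.i.d.\ $N(0,1/n)$ entries, where $p/n\to1$ and $q/n\to\gamma$. If $\bm z$ is independent of $\bm G$ and $\|\bm z\|^2\to\kappa$ for a constant $\kappa$, then $Q_{\bm G}(\bm z)\to b\kappa$.
\end{lemma}

After a rotation, the actual response is independent of every column of $\bm X$ but the first. Applying Lemma~\ref{lem:noise} to the other columns leaves a problem in one variable, whose solution is as follows.

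\begin{lemma}\label{lem:value}
For every fixed $\lambda>0$,
\[
\hth^\top\bt_0\to r^2(1-\lambda m),\qquad
V_n(\lambda)\to V(\lambda):=r^2(\lambda-\lambda^2m)+\sigma^2(1-\gamma+\gamma\lambda m).
\]
\end{lemma}

The right side of \eqref{eq:norm} is exactly $V'(\lambda)$, so no further random matrix computation will be required.

\subsection{Adversarial Training Is a Shrinkage}\label{sec:adv}

\begin{lemma}\label{lem:shrink}
Let $\|\bm v\|=\rho>0$. If $\epsilon c_0\sqrt{\rho^2+\sigma^2}<\rho$, then \eqref{eq:alpha} has exactly one solution $\alpha$, and $\alpha\ge0$. Otherwise it has none, and we set $\alpha=\infty$. In both cases the unique minimizer of $R_\epsilon(\,\cdot\,,\bm v)$ is $t(\rho)\bm v$, where $t(\rho)=1/(1+\alpha)$. The function $t$ extends to a continuous function on $[0,\infty)$.
\end{lemma}

\section{Conclusion and Future Directions}

The limits for both stages follow from one scalar recursion and two minimizations in one variable. The argument is the same for every $\gamma>0$, including $\gamma=1$. As in the original theorem, $\lambda$ is positive and fixed. Our contraction factor is $\gamma/(\lambda+\gamma)$, so a penalty that vanishes with $n$ would call for a quantitative version of Lemma~\ref{lem:noise}. It would also be interesting to find an equally short argument for a general covariance, where rotations of the features are no longer available.

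\begin{thebibliography}{99}\small

\bibitem[Carmon et~al.(2019)]{carmon2019}
Y.~Carmon, A.~Raghunathan, L.~Schmidt, P.~Liang and J.~Duchi. Unlabeled data improves adversarial robustness. \emph{NeurIPS}, 2019.

\bibitem[Dicker(2016)]{dicker2016}
L.~H. Dicker. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli}, 22(1):1--37, 2016.

\bibitem[Dobriban and Wager(2018)]{dobriban2018}
E.~Dobriban and S.~Wager. High-dimensional asymptotics of prediction: ridge regression and classification. \emph{Annals of Statistics}, 46(1), 2018.

\bibitem[Dumitriu and Edelman(2002)]{dumitriu2002}
I.~Dumitriu and A.~Edelman. Matrix models for beta ensembles. \emph{Journal of Mathematical Physics}, 43(11), 2002.

\bibitem[Duy(2018)]{duy2018}
T.~K. Duy. On spectral measures of random Jacobi matrices. \emph{Osaka Journal of Mathematics}, 55, 2018. arXiv:1601.01146.

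\bibitem[El~Karoui et~al.(2013)]{elkaroui2013}
N.~El~Karoui, D.~Bean, P.~J. Bickel, C.~Lim and B.~Yu. On robust regression with high-dimensional predictors. \emph{PNAS}, 110(36), 2013.

\bibitem[Gowal et~al.(2021)]{gowal2021}
S.~Gowal, S.-A. Rebuffi, O.~Wiles, F.~Stimberg, D.~A. Calian and T.~Mann. Improving robustness using generated data. \emph{NeurIPS}, 2021.

\bibitem[Hastie et~al.(2022)]{hastie2022}
T.~Hastie, A.~Montanari, S.~Rosset and R.~J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Annals of Statistics}, 50(2), 2022.

\bibitem[Javanmard et~al.(2020)]{javanmard2020}
A.~Javanmard, M.~Soltanolkotabi and H.~Hassani. Precise tradeoffs in adversarial training for linear regression. \emph{COLT}, 2020. arXiv:2002.10477.

\bibitem[Mourtada and Rosasco(2022)]{mourtada2022}
J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. \emph{Comptes Rendus Math\'ematique}, 360:1055--1063, 2022.

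\bibitem[Paquette and Trogdon(2020)]{paquette2020}
E.~Paquette and T.~Trogdon. Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices. arXiv:2007.00640, 2020.

\bibitem[Rockafellar(1970)]{rockafellar1970}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Silverstein(1985)]{silverstein1985}
J.~W. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. \emph{Annals of Probability}, 13(4), 1985.

\bibitem[Thrampoulidis et~al.(2015)]{thrampoulidis2015}
C.~Thrampoulidis, S.~Oymak and B.~Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.

\bibitem[Xing(2023)]{xing2023}
Y.~Xing. Adversarial training with generated data in high-dimensional regression: an asymptotic study. arXiv:2306.12582, 2023.

\bibitem[Xing et~al.(2021)]{xing2021}
Y.~Xing, R.~Zhang and G.~Cheng. Adversarially robust estimate and risk analysis in linear regression. \emph{AISTATS}, 2021. arXiv:2012.10278.

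\bibitem[Xing et~al.(2022)]{xing2022}
Y.~Xing, Q.~Song and G.~Cheng. Why do artificially generated data help adversarial robustness? \emph{NeurIPS}, 2022.

\bibitem[Yaskov(2016)]{yaskov2016}
P.~Yaskov. A short proof of the Marchenko--Pastur theorem. \emph{Comptes Rendus Math\'ematique}, 354, 2016. arXiv:1506.04922.

\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

Since $r$ is bounded, every subsequence has a further subsequence along which $r$ converges. We may therefore assume that $r$ converges, and we keep the same letter for its limit.

\subsection{Lemmas \ref{lem:noise}--\ref{lem:shrink}}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
For any dimensions $p,q$, let $B_{p,q}\in(0,1]$ have the law of $Q_{\bm G}(\bm e_1)$, the entries of $\bm G$ always having variance $1/n$. For orthogonal $\bm U$ we have $Q_{\bm U\bm G}(\bm U\bm z)=Q_{\bm G}(\bm z)$ and $\bm U\bm G\eqd\bm G$. So for any $\bm z$ independent of $\bm G$, conditioning on $\bm z$ and rotating it to $\|\bm z\|\bm e_1$ gives
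\begin{equation}\label{eq:rotate}
Q_{\bm G}(\bm z)\eqd\|\bm z\|^2B_{p,q},\quad\text{with independent factors.}
\end{equation}
It thus suffices to show that $\E|B_{p,q}-b|\to0$.

\emph{Recursion.} Let $\bm g^\top$ be the first row of $\bm G$ and $\bm H$ the matrix of the other rows. By Cauchy--Schwarz, a positive definite $\bm M$ satisfies $1/(\bm M^{-1})_{11}=\min\{\bm u^\top\bm M\bm u:u_1=1\}$. Taking $\bm M=\bm I_p+\bm G\bm G^\top/\lambda$ and $\bm u=(1,-\bm w)$, we get from \eqref{eq:Q}
\[
\frac1{Q_{\bm G}(\bm e_1)}
=\min_{\bm w}\Big\{1+\|\bm w\|^2+\frac{\|\bm g-\bm H^\top\bm w\|^2}{\lambda}\Big\}
=1+\frac{Q_{\bm H^\top}(\bm g)}{\lambda}.
\]
Since $\bm g$ is independent of $\bm H$, \eqref{eq:rotate} applies to the last term. Using this step for $B_{p,q}$ and then for $B_{q,p-1}$ yields
\begin{equation}\label{eq:recursion}
B_{p,q}\eqd\frac{\lambda}{\lambda+\eta B_{q,p-1}}
\eqd\frac{\lambda+\xi B_{p-1,q-1}}{\lambda+\eta+\xi B_{p-1,q-1}},
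\qquad \eta\sim\frac{\chi^2_q}{n},\quad \xi\sim\frac{\chi^2_{p-1}}{n},
\end{equation}
where the variables in each expression are independent.

\emph{Contraction.} Let $\varphi(x)=(\lambda+x)/(\lambda+\gamma+x)$. By \eqref{eq:b}, $\varphi(b)=b$, so $\lambda+\gamma+b=(\lambda+b)/b>1$. Hence, for $x\ge0$,
\[
|\varphi(x)-b|=\frac{\gamma|x-b|}{(\lambda+\gamma+x)(\lambda+\gamma+b)}\le\frac{\gamma}{\lambda+\gamma}|x-b| .
\]
Both partial derivatives of $(\lambda+x)/(\lambda+\eta+x)$ are at most $1/\lambda$ in absolute value for $x,\eta\ge0$. So the last expression for $B_{p,q}$ in \eqref{eq:recursion} is within $(|\xi-1|+|\eta-\gamma|)/\lambda$ of $\varphi(B_{p-1,q-1})$. The mean of this error tends to zero, because $\chi_k^2$ has mean $k$ and variance $2k$. Therefore
\[
\E|B_{p,q}-b|\le\frac{\gamma}{\lambda+\gamma}\,\E|B_{p-1,q-1}-b|+o(1).
\]
For each fixed $k$, the same holds with $(p-k,q-k)$ in place of $(p,q)$. The numbers $\delta_k=\limsup_n\E|B_{p-k,q-k}-b|$ thus satisfy $\delta_k\le\frac{\gamma}{\lambda+\gamma}\delta_{k+1}$. They all lie in $[0,1]$, so $\delta_0\le(\frac{\gamma}{\lambda+\gamma})^k$ for every $k$, and $\delta_0=0$.
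\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
By rotational invariance, assume $\bt_0=r\bm e_1$. Write $\bm X=(\bm a,\sqrt n\,\bm G)$, where $\bm a$ is the first column, and $\bt=(s,\bm w)$. Minimizing the objective of \eqref{eq:ridge} over $\bm w$ leaves
\[
P_n(s)=Q_{\bm G}(\bm z_s)+\lambda s^2,\qquad \bm z_s=\frac{(r-s)\bm a+\bm\varepsilon}{\sqrt n}.
\]
For fixed $s$, the vector $\bm z_s$ is independent of $\bm G$, and $\|\bm z_s\|^2\eqd((r-s)^2+\sigma^2)\chi_n^2/n$. Lemma~\ref{lem:noise} gives
\[
P_n(s)\to P(s):=b\big((r-s)^2+\sigma^2\big)+\lambda s^2 .
\]
By \eqref{eq:Q}, $P_n$ is a quadratic polynomial, so convergence at $s=0,\pm1$ implies convergence of its coefficients. The leading coefficient of $P$ is $\lambda+b=1/m>0$. The minimizer and minimum of $P_n$ therefore converge to those of $P$:
\[
\hth^\top\bm e_1\to rbm,\qquad V_n(\lambda)\to r^2\lambda bm+\sigma^2b .
\]
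Substituting $bm=1-\lambda m$ and $b=1-\gamma+\gamma\lambda m$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
By \eqref{eq:risk}, $R_\epsilon=(1-c_0^2)D^2+(c_0D+\epsilon\|\bt\|)^2$. The first term is strictly convex in $\bt$, and the second is the square of a nonnegative convex function, so $R_\epsilon$ is strictly convex. Projecting $\bt$ onto the segment $[\bm 0,\bm v]$ increases neither $\|\bt\|$ nor $\|\bt-\bm v\|$. Hence $R_\epsilon$ has a unique minimizer, and it lies on this segment.

For $t\in[0,1]$ let $f(t)=R_\epsilon(t\bm v,\bm v)$. Now $D=\sqrt{\rho^2(1-t)^2+\sigma^2}$, and
\[
\frac{f'(t)}{2\rho^2}=\epsilon c_0\frac D\rho+\epsilon^2t-(1-t)-\epsilon c_0\frac{\rho\,t(1-t)}{D}.
\]
Put $t=1/(1+\alpha)$ with $\alpha\ge0$. Then $(1-t)/t=\alpha$ and $D/t=\sqrt{\rho^2\alpha^2+\sigma^2(1+\alpha)^2}$, so dividing by $t$ shows that $f'(t)=0$ is exactly \eqref{eq:alpha}. No $\alpha<0$ solves \eqref{eq:alpha}, since its left side would be negative.

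The function $f'$ is continuous and strictly increasing, and $f'(1)\ge0$. Also $f'(0)<0$ if and only if $\epsilon c_0\sqrt{\rho^2+\sigma^2}<\rho$. In that case $f'$ has exactly one zero in $(0,1]$, which is the minimizer. Otherwise it has no zero in $(0,1]$, and the minimizer is $t=0$.

Finally, $f$ is jointly continuous in $(t,\rho)$. If $\rho_k\to\rho>0$, every limit point of $t(\rho_k)$ minimizes $f$ at $\rho$ and so equals $t(\rho)$. For small $\rho$ the function $t$ is constant, equal to $0$ if $\epsilon>0$ and to $1$ if $\epsilon=0$. This gives the extension to $\rho=0$.
\end{proof}

\subsection{Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $0<h<\lambda$. Using $\hth$ as a candidate in the problems with penalties $\lambda\pm h$ gives $V_n(\lambda\pm h)\le V_n(\lambda)\pm h\|\hth\|^2$, that is,
\[
\frac{V_n(\lambda+h)-V_n(\lambda)}h\le\|\hth\|^2\le\frac{V_n(\lambda)-V_n(\lambda-h)}h .
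\]
By Lemma~\ref{lem:value}, the two bounds converge in probability to the corresponding difference quotients of $V$. Both quotients are arbitrarily close to $V'(\lambda)$ when $h$ is small. Since $\mathrm dm/\mathrm d\lambda=-m'$,
\[
\|\hth\|^2\to V'(\lambda)=r^2(1-2\lambda m+\lambda^2m')+\sigma^2\gamma(m-\lambda m'),
\]
which is \eqref{eq:norm}. Adding $r^2-2\hth^\top\bt_0\to-r^2(1-2\lambda m)$ gives \eqref{eq:error}.

Almost surely $\bm X^\top\bm y\ne\bm 0$, so $\hth\ne\bm 0$. Lemma~\ref{lem:shrink} then gives
\[
\tth=t(\|\hth\|)\,\hth=\frac{\hth}{1+\alpha_\epsilon(\lambda)},
\]
and \eqref{eq:second} follows by expanding the squares. By continuity, $t(\|\hth\|)\to t_*$. Together with \eqref{eq:norm} and Lemma~\ref{lem:value}, this proves \eqref{eq:limits}.
\end{proof}

\begin{remark}\label{rem:noiseless}
For $\sigma=0$, the proofs of \eqref{eq:error} and \eqref{eq:norm} and the reduction to the segment $[\bm 0,\bm v]$ are unchanged. On that segment $f(t)=\rho^2[(1-t)^2+2c_0\epsilon t(1-t)+\epsilon^2t^2]$, so the shrinkage factor does not depend on $\rho$. For $c_0<\epsilon<1/c_0$ it is given by $\alpha=(\epsilon^2-c_0\epsilon)/(1-c_0\epsilon)$, the solution of \eqref{eq:alpha}. Outside this range the minimum is at an endpoint: $\alpha=0$ for $\epsilon\le c_0$ and $\alpha=\infty$ for $\epsilon\ge1/c_0$, as in \citet{xing2021}. With these values, \eqref{eq:second} and \eqref{eq:limits} still hold.
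\end{remark}

\end{document}
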